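# Noise Thresholds for Low-Rank Detection from a Single Gaussian Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much measurement error can be added to one observation of a $p$-dimensional Gaussian vector before its rank $d\ge2$ becomes undetectable. We work in the model of Zhang's rank-extreme (ReX) inference: the loadings are i.i.d. uniform unit vectors, and the errors are independent Gaussians with unknown, possibly unequal variances at most $V$. For $d=o(\log p)$, ReX inference assumes $V=o(d/\log p)$. We show that the true limit has the reciprocal order. If $d\to\infty$ and $d=o(\log p)$, there is a sharp threshold at $V=4\log p/d$. Below it the rank can be recovered exactly, and above it no test distinguishes $d$ from any larger rank. For fixed ranks and $V\sim\kappa\log p$, we find the exact limit of the minimax testing error in terms of two zeros of a Bessel function. The detection threshold has constant order when $d/\log p$ has a finite positive limit. It is asymptotic to $4\sqrt{\log p/\{d\log(d/\log p)\}}$ when $d/\log p\to\infty$ and $d=p^{o(1)}$. The least favorable errors are built from Brownian exit times.

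## 1 Introduction

Can one day of stock returns reveal how many factors drive the market? Does the answer change if the returns are recorded with errors of unknown and unequal sizes? To make these questions precise, suppose that we observe a single vector $Y$ with entries

$$Y_j=X_j+\sigma_j\xi_j,\qquad X_j=l_j^TZ,\qquad j=1,\dots,p. \tag{1.1}$$

Here $Z\sim\mathcal N(0,I_d)$ with $d\ge2$, the loadings $l_j$ are uniform over $S^{d-1}$, and the $\xi_j$ are standard Gaussian. All of these are independent and unobserved. Given the loadings, $X$ is a vector of standard Gaussian variables whose correlation matrix has rank $\min(d,p)$. The variances $\sigma_j^2$ are unknown constants in $[0,V]$. How large may $V=V(p)$ be?

This model is due to Zhang [1, Sections 3 and 4]; see [2] for further development. His rank-extreme (ReX) inference draws information about $d$ from $\|Y\|_\infty$. He shows that the errors do not affect the asymptotics of this statistic when

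$$V=o\big(d(1-p^{-2/(d-1)})/\log p\big). \tag{1.2}$$

We know of no weaker sufficient condition for inference on $d$ in this model, and of no lower bound. Spectral methods for rank estimation under unequal error variances [3], [4], [5] need a large data matrix.

The problem is closer to deconvolution. It is classical that Gaussian errors restrict the usable frequencies to a logarithmic range [6], [7]. An unknown common error scale is treated in [8], and unequal but known error laws in [9]. Delaigle and Hall [10] use the fact that errors with a positive characteristic function leave the phase of the signal unchanged. Our estimator rests on the same observation. Our main contribution is the converse: for low ranks, nothing else survives the worst errors.

The idea behind the converse is as follows. Put $R=\|Z\|_2$, and run a $d$-dimensional Brownian motion until the time $\tau$ at which it leaves the ball of radius $R$. The exit point is uniform on the sphere and independent of $\tau$, so its first coordinate is distributed as $X_j$ given $R$. Adding an error of variance $V-\tau$ amounts to letting the motion run until time $V$. The result is $\mathcal N(0,V)$, whatever the rank. This construction fails only when $\tau>V$, and $p$ variables should reveal the failure only when its probability exceeds about $p^{-1/2}$. The proofs must also respect the fact that the variances cannot depend on the random radius $R$.

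When $d\to\infty$ and $d=o(\log p)$, this leads to a sharp threshold at $4\log p/d$, which exceeds the scale in (1.2) by a factor of order $(\log p/d)^2$. When $d/\log p\to\infty$ and $d=p^{o(1)}$, the sharp threshold for detection tends to zero. In that range, some errors permitted by (1.2) defeat every test.

Section 2 treats fixed ranks. Section 3 treats growing ranks and describes the resulting trichotomy. Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 Bessel Zeros and Inference on a Fixed Rank

We write $d=\infty$ for the full-rank model in which $X\sim\mathcal N(0,I_p)$. The difficulty of distinguishing two ranks is measured by

$$\mathrm{Err}_p(d,d')=\inf_\psi\Big\{\sup_\sigma \mathbb E_{d,\sigma}\,\psi(Y)+\sup_\sigma \mathbb E_{d',\sigma}\,(1-\psi(Y))\Big\},$$

where $\psi$ takes values in $[0,1]$ and the suprema are over all $\sigma$ with $\max_j\sigma_j^2\le V$. This quantity is nondecreasing in $V$, and the value 1 means that no test improves on guessing. Below, "uniformly" refers to the same set of $\sigma$.

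### 2.1 Estimating the Rank from Two Sign Changes

Let $W_d$ be one coordinate of a uniform point on $S^{d-1}$. Put $\nu=d/2-1$, and let $z_{d,1}<z_{d,2}<\cdots$ be the positive zeros of the Bessel function $J_\nu$. Then

$$\Omega_d(z):=\mathbb E e^{izW_d}=\Gamma(\nu+1)(2/z)^\nu J_\nu(z)=\prod_{k\ge1}\big(1-z^2/z_{d,k}^2\big). \tag{2.1}$$

Given $R$, the $Y_j$ are independent, and $\hat\phi(t)=p^{-1}\sum_j\cos(tY_j)$ has mean

$$\phi(t)=\Omega_d(Rt)\cdot\frac1p\sum_je^{-\sigma_j^2t^2/2}. \tag{2.2}$$

The second factor is unknown but positive. Hence $\phi$ changes sign exactly at the points $t_k=z_{d,k}/R$. For $d=\infty$ we set $t_k=\infty$. The ratio $\lambda_d=t_2/t_1$ does not depend on $R$, and it is strictly decreasing in $d$ by Lemma A.1.

This suggests an estimator. Put $e_p=3\sqrt{\log p/p}$ and scan the grid $\{1/p,2/p,\dots,p\}$. Let $\hat t_1$ be the first grid point with $\hat\phi<-e_p$, and $\hat t_2$ the first later one with $\hat\phi>e_p$. Either is $\infty$ if no such point exists. Let $\hat d$ minimize $|\hat t_2/\hat t_1-\lambda_m|$ over $2\le m\le p$, with $\hat d=\infty$ if $\hat t_2=\infty$. The estimator does not use $V$.

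When $V/\log p\to\kappa$, we call the zeros below $T=\kappa^{-1/2}$ *visible*, and we put

$$S=(t_1\wedge T,\ t_2\wedge T).$$

**Theorem 2.1 (Recovery of the Visible Zeros)** *Let $d\in\{2,3,\dots,\infty\}$ be fixed, and let $V/\log p\to\kappa\in[0,\infty)$. Then $(\hat t_1\wedge T,\hat t_2\wedge T)$ converges to $S$ in probability, uniformly. If $\kappa=0$, then $P(\hat d=d)\to1$ uniformly.*

### 2.2 Sufficiency of the Visible Zeros

Let $Q_d$ be the law of $S$ under rank $d$. The next theorem shows that, for suitable errors, the whole of $Y$ can be simulated from $S$ without knowing $d$.

**Theorem 2.2 (Only the Visible Zeros Survive)** *Let $V/\log p\to\kappa\in(0,\infty)$. There are priors $\Pi_p$ on $[0,\sqrt V]^p$ and Markov kernels $K_p$ from $[0,T]^2$ to $\mathbb R^p$, neither depending on $d$, such that for every fixed $d\in\{2,3,\dots,\infty\}$,*

$$\Big\|\int P_{d,\sigma}\,\Pi_p(d\sigma)-K_pQ_d\Big\|_{TV}\to0 .$$

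**Corollary 2.3 (Exact Limiting Error)** *If $V/\log p\to\kappa\in(0,\infty)$, then for fixed $2\le d<d'\le\infty$,*

$$\mathrm{Err}_p(d,d')\to1-\|Q_d-Q_{d'}\|_{TV}.$$

*In particular,*

$$\mathrm{Err}_p(d,\infty)\to P\big(\chi_d^2\le\kappa z_{d,1}^2\big). \tag{2.3}$$

*The limit of $\mathrm{Err}_p(d,d')$ is 0 if $V/\log p\to0$, and 1 if $V/\log p\to\infty$.*

At the critical noise level, the outcome thus depends on $R$. If $R^2>\kappa z_{d,2}^2$, two zeros are visible and they determine the rank. If $\kappa z_{d,1}^2<R^2<\kappa z_{d,2}^2$, the data show that the rank is finite, but reveal only $z_{d,1}/R$. If $R^2<\kappa z_{d,1}^2$, the data look like those of the full-rank model. For $d=3$, the two cutoffs are $\kappa\pi^2$ and $4\kappa\pi^2$.

## 3 Growing Ranks and the Noise Trichotomy

### 3.1 Ranks of Order at Most $\log p$

For large $d$, both $t_1$ and $t_2$ are close to $\sqrt d/2$, so the two zeros disappear together. The function $\Omega_d$ is also exponentially small near them, which contributes the constant

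$$c_0=4(1-\log2)=1.2274\ldots$$

**Theorem 3.1 (Exact Recovery or No Information)** *Let $d\to\infty$ with $d=O(\log p)$, and fix $\epsilon>0$.*

*(a) If $d(V+c_0)\le(4-\epsilon)\log p$, then $P(\hat d=d)\to1$ uniformly, and $\mathrm{Err}_p(d,\infty)\to0$.*

*(b) If $d(V-c_0)\ge(4+\epsilon)\log p$, then $\mathrm{Err}_p(d,d')\to1$ for every sequence $d'$ with $d<d'\le\infty$.*

### 3.2 Ranks Beyond $\log p$

When $d/\log p\to\infty$, the exit time is nearly Gaussian with variance $2/d$. The question becomes how many of its moments can be matched on an interval of length $V$. We answer it by moment matching through Gauss quadrature, a familiar tool for mixture lower bounds; see [13].

**Theorem 3.2 (Detection Threshold for Larger Ranks)** *Suppose that $d/\log p\to\infty$ and $\log d=o(\log p)$. Fix $\theta>0$ and let*

$$V=4\theta\sqrt{\frac{\log p}{d\,\log(d/\log p)}}.$$

*Then $\mathrm{Err}_p(d,\infty)\to0$ if $\theta<1$, and $\mathrm{Err}_p(d,\infty)\to1$ if $\theta>1$.*

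### 3.3 The Noise Trichotomy

The three regimes of the ReX trichotomy in [1] therefore have different tolerances for noise.

(i) If $d\to\infty$ and $d/\log p\to0$, detection and exact recovery share the sharp threshold $V=4\log p/d$.

(ii) If $d/\log p\to\beta\in(0,\infty)$, detection is impossible for fixed $V>4/\beta+c_0$, and exact recovery is possible for fixed $V<4/\beta-c_0$. At the ReX separation constant $\beta^\dagger=1.255\ldots$ of [1], the rank can be recovered with $V=1.95$, nearly twice the variance of the signal.

(iii) If $d/\log p\to\infty$ and $d=p^{o(1)}$, detection has the sharp threshold of Theorem 3.2, which tends to zero.

In case (ii), a small constant $V$ permits detection for every $\beta$. Indeed, $\|X\|_\infty/\sqrt{\log p}\to\sqrt{\beta(1-e^{-2/\beta})}<\sqrt2$ in probability by [1, Theorem 3.2], and the errors add at most $\sqrt{2V}+o_P(1)$ to this ratio. Under full rank, $\|Y\|_\infty/\sqrt{\log p}\ge\sqrt2-o_P(1)$.

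## 4 Discussions

The restriction to one observation is essential. Suppose that two observations share their loadings and error variances, and put $\zeta_j=Y_{1j}+iY_{2j}$ and $z=Z_1+iZ_2$. The complex errors are rotation invariant, so given $z$,

$$m_2=\mathbb E\zeta_j^2=\frac{z^Tz}{d},\qquad m_4=\mathbb E\zeta_j^4=\frac{3(z^Tz)^2}{d(d+2)},\qquad \frac{3m_2^2}{m_4}=1+\frac2d .$$

For fixed $d$ and $z$, the sample versions of $m_2$ and $m_4$ have variance $O((1+V)^4/p)$. A second observation thus permits exact recovery of a fixed rank whenever $V=o(p^{1/4})$.

We have not found the exact threshold in case (ii), the threshold for exact recovery in case (iii), or the thresholds when $d$ is a power of $p$. Our results also rely on the uniform distribution of the loadings.

## A Preliminary Results

Throughout the Appendix, $s=t^2/2$ and $\hat f(t)=\int e^{ity}f(y)\,dy$. The variable $\xi$ is standard Gaussian and independent of everything else.

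All lower bounds use two standard facts. First, $\mathrm{Err}_p$ is at least one minus the total variation distance between the two laws of $Y$ obtained by placing a prior on $\sigma$ under each hypothesis. Second,

$$\|f^{\otimes p}-g^{\otimes p}\|_{TV}^2\le p\,\chi^2(f,g),\qquad \chi^2(f,g)=\int (f-g)^2/g .$$

**Bessel functions.** We use the following facts from [14, Chapter 10]. We have $z_{d,1}>\nu$, and $z_{d,k}\asymp k$ for fixed $d$. On the positive axis $|J_\nu|\le1$, and hence $|J_\nu''|\le1$ for $\nu\ge2$. As $d\to\infty$ with $k$ fixed,

$$\frac{z_{d,k}}{\nu}=1+a_k\nu^{-2/3}+b_k\nu^{-4/3}+O(\nu^{-2}),\qquad |J_\nu'(z_{d,k})|\asymp\nu^{-2/3},\qquad J_\nu(\nu)\asymp\nu^{-1/3}, \tag{A.1}$$

where $0<a_1<a_2<\cdots$. Stirling's formula gives

$$\Gamma(\nu+1)(2/z)^\nu=e^{-(c_0+o(1))d/8}\qquad\text{when } z\sim\nu. \tag{A.2}$$

**Lemma A.1** *The sequence $\lambda_d$ is strictly decreasing, and $\lambda_d-\lambda_{d+1}\asymp d^{-5/3}$.*

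*Proof.* The second claim follows from (A.1). The first is a classical Sturm comparison. The function $y_d(x)=J_\nu(z_{d,1}e^x)$ solves $y''+q_dy=0$ with $q_d=z_{d,1}^2e^{2x}-\nu^2$, and is positive for $x<0$. The Wronskian of $y_d$ and $y_{d+1}$ vanishes at $-\infty$ and at 0, so

$$\int_{-\infty}^0(q_{d+1}-q_d)\,y_d\,y_{d+1}\,dx=0 .$$

The difference $q_{d+1}-q_d$ is monotone and is negative near $-\infty$. It is therefore positive on $[0,\infty)$. By Sturm's theorem, the first positive zero of $y_{d+1}$ precedes that of $y_d$. These zeros are $\log\lambda_{d+1}$ and $\log\lambda_d$. ∎

**Exit times.** Let $\tau_d(r)$ be the exit time from the ball of radius $r$ of a standard Brownian motion in $\mathbb R^d$ started at the center. By [11], [12], it is distributed as $\sum_k\alpha_k\eta_k$, where $\alpha_k=2r^2/z_{d,k}^2$ and the $\eta_k$ are i.i.d. standard exponential. Thus

$$\Omega_d(rt)\,\mathbb Ee^{s\tau_d(r)}=1\qquad(\operatorname{Re}s<1/\alpha_1). \tag{A.3}$$

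Expanding (2.1) gives $\sum\alpha_k=r^2/d$ and $\sum\alpha_k^2=2r^4/\{d^2(d+2)\}$. The product in (2.1) also gives $\mathbb Ee^{brW_d}\le e^{b^2r^2/(2d)}$ for real $b$.

If $d\to\infty$ and $r^2\sim d$, then $\alpha_1\sim8/d$, and

$$\log\mathbb Ee^{s\tau_d(r)}=sr^2/d+(1+o(1))s^2/d\qquad\text{for complex } s=o(d), \tag{A.4}$$

$$\log\mathbb Ee^{s\tau_d(r)}\le(c_0+o(1))s\qquad\text{for }0\le s\le\nu^2/(2r^2). \tag{A.5}$$

The first is the Taylor expansion of $-\sum\log(1-\alpha_ks)$. The second holds at the right endpoint by (A.1)–(A.3), and elsewhere by convexity.

For $R\le r$, the increment $\Delta_d(R,r)=\tau_d(r)-\tau_d(R)$ is nonnegative. It is independent of $\tau_d(R)$, by the strong Markov property and rotation invariance. For $0\le s<1/\alpha_1$, therefore,

$$\mathbb Ee^{s\Delta_d(R,r)}=\Omega_d(Rt)\,\mathbb Ee^{s\tau_d(r)}=\prod_k\Big(1+\frac{\alpha_ks(1-R^2/r^2)}{1-\alpha_ks}\Big)\le\exp\Big\{\frac{s(r^2-R^2)}{d(1-\alpha_1s)}\Big\}. \tag{A.6}$$

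We would like to use error variances $V-\Lambda$ with $\Lambda$ unbounded. The next lemma bounds the cost of keeping them positive.

**Lemma A.2** *Let $X_1,X_2$ be real random variables with $\mathbb Ee^{bX_k}\le e^{\rho b^2/2}$ for all real $b$. Let $\Lambda_k\ge0$ be independent of $X_k$, and let $0<v<V$ and $s_*>0$. Suppose that*

$$\delta=e^{-s_*(V-v)}\big(\mathbb Ee^{s_*\Lambda_1}+\mathbb Ee^{s_*\Lambda_2}\big)<\infty$$

*and that, for all small real $t$,*

$$\mathbb Ee^{itX_1}\,\mathbb Ee^{s\Lambda_1}=\mathbb Ee^{itX_2}\,\mathbb Ee^{s\Lambda_2}. \tag{A.7}$$

*Then the densities $f_k$ of $X_k+\sqrt{v\vee(V-\Lambda_k)}\,\xi$ satisfy*

$$|f_1(y)-f_2(y)|\le\delta\,v^{-1/2}e^{-y^2/\{2(\rho+v)\}}.$$

*Proof.* Put $U=V-v$ and $t=a+ib$. Then

$$\hat f_k(t)=e^{-vs}\,\mathbb Ee^{itX_k}\,\mathbb Ee^{-s(U-\Lambda_k)_+}.$$

If $\operatorname{Re}s\ge s_*$, we have $|e^{-s(U-\Lambda_k)_+}|\le e^{s_*(\Lambda_k-U)}$. On the connected set $\{t:\operatorname{Re}s<s_*\}$, the identity (A.7) holds by analytic continuation, and

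$$|e^{-s(U-\Lambda_k)_+}-e^{-s(U-\Lambda_k)}|\le2e^{s_*(\Lambda_k-U)}.$$

In both cases,

$$|\hat f_1(t)-\hat f_2(t)|\le2\delta\,e^{-va^2/2+(\rho+v)b^2/2}.$$

Fourier inversion along the line $b=-y/(\rho+v)$ gives the claim. ∎

## B Proof of Theorem 2.1

Condition on $R$. By Hoeffding's inequality, $|\hat\phi-\phi|\le e_p$ on the whole grid with probability at least $1-2p^{-5/2}$. On this event, $\hat\phi$ has the sign of $\phi$ at every grid point where $|\hat\phi|>e_p$. Hence $\hat t_k\ge t_k$ for $k=1,2$, which settles the case $d=\infty$.

For finite $d$, consider the condition

$$|\Omega_d(Rt)|\,e^{-Vt^2/2}>2e_p. \tag{B.1}$$

By (2.2), if a grid point $t\in(t_1,t_2)$ satisfies (B.1), then $\hat t_1\le t$. If a grid point $t'\in(t_2,t_3)$ also satisfies it, then $\hat t_2\le t'$.

Suppose that $t_k<T$. Since $e^{-Vt^2/2}=p^{-\kappa t^2/2+o(1)}$, condition (B.1) holds on any compact subinterval of $(t_k,t_{k+1}\wedge T)$ for large $p$. Thus $\hat t_k\wedge T\to t_k\wedge T$ in conditional probability, uniformly. Dominated convergence removes the conditioning. The claim about $\hat d$ follows from Lemma A.1. ∎

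## C Proofs of Theorem 2.2 and Corollary 2.3

We construct a prior that is almost invariant under the effect of the invisible zeros, in the spirit of the Hunt–Stein argument. Fix $s_*>T^2/2$ and $A>1$.

**The prior.** Draw $\mu$ uniformly from $[0,A]$, and independently a standard Brownian path $B$ on $[0,1]$. Put $u(x)=x^{1/4}/(1+x^{1/4})$. If $\max|B|\le A$, let $\Lambda$ have the nonnegative infinitely divisible law with

$$\log\mathbb Ee^{s\Lambda}=\mu s+\int_0^\infty(e^{sx}-1)\,\{A^2+AB(u(x))\}\,x^{-7/4}e^{-s_*x}\,dx. \tag{C.1}$$

Otherwise let $\Lambda=0$. The expectation here is conditional on $(\mu,B)$, and $\mathbb Ee^{s_*\Lambda}$ is bounded in terms of $A$ and $s_*$ alone. Given $(\mu,B)$, take the $\sigma_j^2$ to be i.i.d. copies of $1\vee(V-\Lambda)$.

**Comparing two signals.** By a *signal* we mean either $rW_d$ with $r$ fixed, or a standard Gaussian variable. Its characteristic function is $e^{-cs}\prod_k(1-s/s_k)$. In the first case $c=0$ and $s_k=z_{d,k}^2/(2r^2)$. In the second, $c=1$ and the product is empty. Define $g$ on $(0,1)$ by

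$$g(u(x))=x^{3/4}\sum_{s_k>s_*}e^{-(s_k-s_*)x}.$$

Since $s_k\asymp k^2$, the right side is $O(x^{1/4})$ as $x\to0$, and its derivative is $O(x^{-3/4})$. Both decay exponentially as $x\to\infty$. Hence $g$ is Lipschitz with $g(0+)=0$.

Frullani's formula states that $-\log(1-s/s_k)=\int_0^\infty(e^{sx}-1)e^{-s_kx}\,dx/x$. So if $\max|B|\le A$, a signal $X_0$ satisfies, for small $t$,

$$\mathbb Ee^{itX_0}\,\mathbb Ee^{s\Lambda}=e^{\Psi(s)}\prod_{s_k\le s_*}(1-s/s_k),$$

where $\Psi$ is the right side of (C.1) with $(\mu,B)$ replaced by $(\mu-c,\,B-g/A)$. By the Cameron–Martin theorem, this shift changes the law of $(\mu,B)$ by $O(1/A)$ in total variation.

Now take two signals with the same zeros $s_k\le s_*$. We can couple two copies of $(\mu,B)$ so that, with probability $1-O(1/A)$, both paths are bounded by $A$ and the shifted pairs coincide. On this event (A.7) holds, and Lemma A.2 applies with $v=1$ and $\delta=O(e^{-s_*V})$.

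For a suitable constant $C$ and large $p$, the event $\{|X_2|\le C,\ \Lambda_2\le V/2\}$ has probability at least $1/2$. Therefore

$$f_2(y)\ge\tfrac12(2\pi V)^{-1/2}e^{-(|y|+C)^2/V}.$$

It follows that $\chi^2(f_1,f_2)=O(\sqrt V\,e^{-2s_*V})=o(1/p)$, because $2s_*\kappa>1$. The laws of $Y$ produced by the two signals under the prior thus have limiting total variation distance $O(1/A)$.

**The kernel.** Given $S$, choose a signal as follows.

- If two zeros are visible, recover $d$ and $R$ from them and use $RW_d$.
- If only $t_1$ is visible, use $(z_{2,1}/t_1)W_2$. Its first zero is $t_1$, and its second is $\lambda_2t_1\ge t_2$.
- If no zero is visible, use a standard Gaussian variable.

Then generate $p$ independent copies of this signal, and add errors with variances drawn from the prior.

Unless some $t_k$ lies in $[T,\sqrt{2s_*}]$, the chosen signal and the true one have the same zeros $s_k\le s_*$. The probability of that exception tends to zero as $s_*\downarrow T^2/2$. By dominated convergence, the distance in Theorem 2.2 tends to zero for each $d$ if we let $p\to\infty$, then $A\to\infty$, and then $s_*\downarrow T^2/2$. There are countably many $d$, so a diagonal choice of $A$ and $s_*$ proves the theorem. ∎

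**The corollary.** Markov kernels do not increase total variation, so Theorem 2.2 gives the lower bound. For the upper bound, choose a continuous test on $[0,T]^2$ that is nearly optimal between $Q_d$ and $Q_{d'}$, and apply it to the estimate in Theorem 2.1. Formula (2.3) holds because $Q_\infty$ is the point mass at $(T,T)$.

The case $V/\log p\to0$ follows from Theorem 2.1. The case $V/\log p\to\infty$ follows by monotonicity in $V$, since each $Q_d$ gives $(T,T)$ a mass tending to one as $\kappa\to\infty$. ∎

## D Proof of Theorem 3.1

**Part (a).** Work on the event of Appendix B, and assume $|R^2/d-1|\le d^{-1/3}$. Both hold with probability tending to one.

For $k=1,2$, the interval $[(1+d^{-2})t_k,\,(1+2d^{-2})t_k]$ lies in $(t_k,t_{k+1})$ and contains a grid point $t$. We have $Rt-z_{d,k}\asymp1/d$. Taylor's theorem and (A.1) give $|J_\nu(Rt)|\ge d^{-2}$ for large $d$. Since $t^2\sim d/4$, (A.2) gives

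$$|\Omega_d(Rt)|\,e^{-Vt^2/2}\ge e^{-(1+o(1))d(c_0+V)/8}\ge p^{-1/2+\epsilon/8-o(1)}.$$

So (B.1) holds, and $\hat t_2/\hat t_1=\lambda_d+O(d^{-2})$. Lemma A.1 now gives $\hat d=d$. Under full rank, $\hat d=\infty$ on the event of Appendix B.

**Part (b).** By monotonicity we may assume equality in the hypothesis, so that $V=O(\log p)$.

For each finite $m\in\{d,d'\}$, let $R_m\sim\chi_m$, independently, and put $r_m^2=m(1+d^{-1/3})$. Condition on values with $|R_m^2/m-1|\le d^{-1/3}$. This event has probability tending to one, and the priors below may be defined arbitrarily outside it. Put $\tau_m=\tau_m(r_m)$ and $\Delta_m=\Delta_m(R_m,r_m)$. For $m=\infty$, put $\tau_m=1$ and $\Delta_m=0$, and read $R_mW_m$ as a standard Gaussian variable.

Consider the following three pairs, with independent summands:

| Model | Signal | $\Lambda$ |
|---|---|---|
| Rank $d$ | $R_dW_d$ | $\tau_d+\Delta_{d'}$ |
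| Rank $d'$ | $R_{d'}W_{d'}$ | $\tau_{d'}+\Delta_d$ |
| Reference | $\mathcal N(0,1)$ | $1+\Delta_d+\Delta_{d'}$ |

For a small constant $\gamma>0$, take the error variances to be conditionally i.i.d. copies of $\gamma\vee(V-\Lambda)$. The first row defines a legitimate prior under rank $d$: the law of its $\Lambda$ does not involve the true radius $R_d$, and the prior draws $R_{d'}$ itself. The same holds for the second row under rank $d'$.

By (A.6), the product in (A.7) equals $\mathbb Ee^{s(\Delta_d+\Delta_{d'})}$ in all three rows. Take $s_*=(1-\gamma)d/8$. Then (A.5) and (A.6) give $\mathbb Ee^{s_*\Lambda}\le e^{(c_0+o(1))s_*}$ in each row. Lemma A.2 applies with $v=\gamma$, $\rho=1+o(1)$ and

$$\log\delta\le-\frac{(1-\gamma)d}{8}\big(V-c_0-\gamma-o(1)\big)\le-\Big(\frac12+\frac\epsilon{16}\Big)\log p .$$

The last step holds for small $\gamma$ because $d=O(\log p)$.

The reference density is at least $\{2\pi(1+V)\}^{-1/2}e^{-y^2/2}$, and $\rho+v<3/2$. Each of the first two densities therefore has $\chi^2$ divergence $O(\sqrt{1+V}\,\delta^2)=o(1/p)$ from it. Averaging over the radii, whose joint law is the same under both hypotheses, completes the proof. ∎

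## E Proof of Theorem 3.2

Put $N=\log p/\log(d/\log p)$ and $s_0=\sqrt{Nd}$, so that $V=4\theta\sqrt{N/d}$. The assumptions imply

$$N\to\infty,\qquad N=o(\log p),\qquad \log p=o(s_0),\qquad s_0=o(d),\qquad (d/N)^N=p^{1+o(1)}.$$

Put $r^2=d+N^{1/4}\sqrt d$ and $\tau=\tau_d(r)$. We condition on a value of $R$ with $|R^2-d|\le N^{1/4}\sqrt d$, an event whose probability tends to one. All estimates are uniform over these values. With $\Delta=\Delta_d(R,r)$, (A.6) gives

$$\mathbb Ee^{d\Delta/16}=e^{o(s_0)}. \tag{E.1}$$

Positive constants $c$ and $C$ may depend on $\theta$ and may change from line to line.

### E.1 The Case $\theta>1$

**Lemma E.1** *For each $n\ge1$ there is a random variable $\tilde\tau$ with the same first $2n-1$ moments as $\tau$, such that*

$$|\tilde\tau-\mathbb E\tau|\le2\sqrt{n\operatorname{Var}\tau}+4n\alpha_1 .$$

*Proof.* Take the $n$-point Gauss quadrature for the law of $\tau$. Each node equals $\mathbb E[\tau q(\tau)^2]$ for a polynomial $q$ of degree less than $n$ with $\mathbb Eq(\tau)^2=1$. It suffices to bound $\mathbb E[(\tau-\mathbb E\tau)q(\tau)^2]$ for all such $q$. By approximation, we may treat $\tau=\sum\alpha_k\eta_k$ as a finite sum.

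Expand $q(\tau)$ in the orthonormal Laguerre products $\prod_kL_{m_k}(\eta_k)$, with coefficients $q_{\mathbf m}$. Put $n_k=\sum_{\mathbf m}m_kq_{\mathbf m}^2$, so that $\sum_kn_k\le n$. The recurrence

$$(x-1)L_m=2mL_m-(m+1)L_{m+1}-mL_{m-1}$$

and the Cauchy–Schwarz inequality give

$$|\mathbb E[(\eta_k-1)q(\tau)^2]|\le2n_k+2\sqrt{n_k(n_k+1)}\le4n_k+2\sqrt{n_k}.$$

Multiply by $\alpha_k$, sum over $k$, and apply Cauchy–Schwarz again. ∎

**Lemma E.2** *For $d\ge4$, $M=(d-3)/2$ and real $x,y$,*

$$|\Omega_d(x+iy)|\le C\exp\Big\{\frac{y^2}{3M}-\frac{(|x|\wedge M)^2}{8M}\Big\}.$$

*Proof.* By symmetry let $x\ge0$. We have $\Omega_d(z)=C_d\int_{-1}^1e^{izw}(1-w^2)^Mdw$ with $C_d=O(\sqrt M)$. Put $x'=x\wedge M$ and $\varepsilon=x'/(4M)$, and move the contour to $w=u+i\varepsilon(1-u^2)$, $|u|\le1$. On it $|1-w^2|\le e^{-u^2+2\varepsilon^2}$, so the integrand is bounded by

$$\exp\{-yu-x'\varepsilon(1-u^2)-Mu^2+2M\varepsilon^2\}\le\exp\{-yu-\tfrac34Mu^2-x'^2/(8M)\}.$$

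Integrating over $u$ gives the claim. ∎

**The priors.** Take $n=\lceil\theta N/2\rceil$ in Lemma E.1. Since $\operatorname{Var}\tau\sim2/d$, we obtain

$$|\tilde\tau-\mathbb E\tau|\le(\theta^{-1/2}+o(1))V/2 .$$

Put $v_0=\mathbb E\tau+V/2$, so that $V/2\le v_0-1\le V$. Under rank $d$, let the error variances be i.i.d. copies of $v_0-\tilde\tau$. They lie in $[cV,V]$ and do not involve $R$. Under full rank, let the prior draw $R\sim\chi_d$, and then take i.i.d. copies of $(v_0-1-\Delta)_+$.

Call the two conditional densities of a coordinate $f$ and $f_0$. We have $f_0(y)\ge ce^{-y^2/2}$ and $e^{y^2/2}=\sqrt{2/\pi}\int e^{-2by-2b^2}db$. Plancherel's theorem therefore gives

$$\chi^2(f,f_0)\le C\iint|\hat f(t)-\hat f_0(t)|^2e^{-2b^2}\,da\,db,\qquad t=a+ib. \tag{E.2}$$

**The region $|s|\le s_0$.** We compare both transforms with

$$\Phi(t)=e^{-v_0s}\,\Omega_d(Rt)\,\mathbb Ee^{s\tau}=e^{-v_0s}\,\mathbb Ee^{s\Delta}.$$

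The function $D(s)=\mathbb Ee^{s(\tilde\tau-\mathbb E\tau)}-\mathbb Ee^{s(\tau-\mathbb E\tau)}$ vanishes to order $2n$ at zero. By (A.4), it is at most $e^{CN}$ in modulus on this region. The Schwarz lemma gives $|D(s)|\le e^{CN}(|s|/s_0)^{2n}$.

Now $\hat f-\Phi=\Omega_d(Rt)e^{-Vs/2}D(s)$. By (A.3) and (A.4),

$$|\Omega_d(Rt)e^{-Vs/2}|^2e^{-2b^2}=e^{-(1+o(1))|t|^2}\le e^{-|s|}.$$

The contribution of $\hat f-\Phi$ to (E.2) is thus at most

$$e^{CN}(4n)!\,s_0^{-4n}\le e^{CN}(N/d)^{2n}=p^{-\theta+o(1)}.$$

The truncation bound in the proof of Lemma A.2, together with (E.1), gives

$$|\hat f_0-\Phi|\le2|e^{-s}|\,\mathbb Ee^{d(\Delta-V/2)/16}\le|e^{-s}|\,e^{-cs_0}.$$

This term contributes $O(e^{-cs_0})$.

**The region $|s|>s_0$.** Here we bound the two transforms separately. Directly for $f_0$, and by Lemma E.2 for $f$,

$$|\hat f_0|^2e^{-2b^2}\le e^{-|s|},\qquad |\hat f|^2e^{-2b^2}\le C\exp\{-b^2/2-c(a^2\wedge d)-cVa^2\}.$$

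Since $b^2+(a^2\wedge d)\ge2s_0$, this region contributes $O(V^{-1/2}e^{-cs_0})$.

All contributions are $o(1/p)$. Averaging over $R$ shows that $\mathrm{Err}_p(d,\infty)\to1$.

### E.2 The Case $\theta<1$

We construct a polynomial $h$ whose sample average separates the two hypotheses. Put $n=\lfloor\theta N/2\rfloor$ and $\omega=\sqrt{2n/d}$, so that $V/(2\omega)\to2\sqrt\theta$. Fix $w$ and $w_1$ with $2\sqrt\theta<w<w_1<2$. Choose $\lambda>1$ with $\lambda w_1<2$, and then $\varrho\in(0,1)$ such that

$$\lambda^2\varrho/(1+\varrho)=(1+\gamma)/2\quad\text{for some }\gamma>0 .$$

**The polynomial.** Let $H_k$ be the monic Hermite polynomials for the standard Gaussian law. Mehler's formula gives

$$\sum_{k\ge0}\frac{\varrho^kH_k(\lambda\sqrt n\,x)^2}{k!}=(1-\varrho^2)^{-1/2}e^{(1+\gamma)nx^2/2}.$$

Let $G(x)\ge0$ be the sum of the terms with $k\le n$. If the terms of the full series are normalized to a probability distribution, the mean of $k$ is

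$$\frac{\varrho^2}{1-\varrho^2}+\frac{\varrho\lambda^2nx^2}{(1+\varrho)^2}\le O(1)+\frac{\lambda^2x^2}{4}\,n .$$

By Markov's inequality, $G(x)\asymp e^{(1+\gamma)nx^2/2}$ uniformly on $|x|\le w_1$. Define

$$u(v)=(x^2-w^2)\,G(x)\quad\text{with }x=\frac{v-V/2}{\omega},\qquad F(v)=\mathbb E\,u(v-\tau)=\sum_kF_kv^k .$$

Finally put $h(y)=\sum_kF_k\,y^{2k}/(2k-1)!!$, so that $\mathbb Eh(\sqrt v\,\xi)=F(v)$.

As a polynomial in $x$, the function $u$ has degree $2n+2$ and is bounded by $e^{CN}$ on $[-1,1]$. Expansion in Chebyshev polynomials shows that its coefficients in $x$ are at most $e^{CN}$ in modulus.

**The mean under full rank.** We have $\mathbb Eh(Y_j)=F(1+\sigma_j^2)$. This is the mean of $(x^2-w^2)G(x)$ at

$$x=\mu+(1-\tau)/\omega,\qquad \mu=(\sigma_j^2-V/2)/\omega\in[-w,w].$$

By (A.4), $n^{-1}\log\mathbb Ee^{nb(1-\tau)/\omega}\to b^2/2$ for each real $b$. The Gärtner–Ellis theorem [15, Theorem 2.3.6] shows that $(1-\tau)/\omega$ satisfies the large deviation principle with speed $n$ and rate $x^2/2$.

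Take any sequence along which $\mu\to\mu_0$. We treat $\mu_0\ge0$, the other case being its mirror image. Put

$$I(x)=\frac{(1+\gamma)x^2}2-\frac{(x-\mu_0)^2}2=\frac{\gamma x^2}2+\mu_0x-\frac{\mu_0^2}2 .$$

The integrand is negative only on $[-w,w]$, where $I$ is largest at $w$. So its negative part has mean at most $e^{n(I(w)+o(1))}$. For any fixed $x_0\in(w,w_1)$, its positive part has mean at least $e^{n(I(x_0)-o(1))}$. Since $I(x_0)>I(w)>0$, the mean tends to infinity. By compactness, $\mathbb Eh(Y_j)\ge1$ uniformly for large $p$.

**The mean under rank $d$.** The function $u_R(v)=\mathbb Eh(RW_d+\sqrt v\,\xi)$ is a polynomial in $v$. By (A.3),

$$\mathbb E\big[\Omega_d(Rt)e^{-s(v-\tau_d(R))}\big]=e^{-sv}.$$

Comparing coefficients of powers of $t$ gives $\mathbb Eu_R(v-\tau_d(R))=F(v)$. We also have $F(v)=\mathbb Eu(v-\Delta-\tau_d(R))$. Averaging over the shift $\tau_d(R)$ preserves leading coefficients, so it is injective on polynomials. Hence

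$$\mathbb E[h(Y_j)\mid R]=u_R(\sigma_j^2)=\mathbb E\,u(\sigma_j^2-\Delta).$$

The last integrand is nonpositive unless $\Delta>c\omega$, and it is always at most $e^{CN(1+\Delta/\omega)}$. We have $N/\omega=o(d)$ and $d\omega\asymp s_0$. Thus (E.1) bounds the mean above by $e^{CN-cs_0}=o(1)$.

**The variance.** By (A.4), $\mathbb E(2+\tau)^{2n+2}\le e^{CN}$, so $\sum_k|F_k|\le e^{CN}\omega^{-2n-2}$. Under full rank, and under rank $d$ given $R$, the $Y_j$ are independent and sub-Gaussian with variance proxy at most 2. Hence $\mathbb EY_j^{4k}\le C^k\{(2k-1)!!\}^2$, and

$$\mathbb Eh(Y_j)^2\le e^{CN}\omega^{-4n-4}=p^{\theta+o(1)}.$$

The variance of $p^{-1}\sum_jh(Y_j)$, conditional on $R$ under rank $d$, therefore tends to zero. The test that declares full rank when this average exceeds $1/2$ has both error probabilities tending to zero uniformly. ∎
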